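# Uniting Nesterov and Heavy Ball Methods for Optimal Convergence on Every Time Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a hybrid algorithm that minimizes a convex function $L$ with $M$-Lipschitz gradient, using one measurement of $(L,\nabla L)$ per unit of time. Its supervisor operates a growing family of Nesterov and heavy ball methods on the same measurements, and each member progresses almost as fast as if it were alone. For any prescribed $\varepsilon>0$ and all sampling times $s<t$, the estimate $\xi$ satisfies
$$L(\xi(t))-L(y)\le(1+\varepsilon)\frac{M|\xi(r)-y|^2}{(t-s)^2}\qquad\text{for all }y,$$
where $r$ lies in the first $\varepsilon$-fraction of $[s,t]$. No deterministic method achieves a dimension-free constant below $1$, even for $s=r=0$. Under quadratic growth with an unknown small constant $\alpha$, the same solution converges with exponent $\sqrt{\alpha/M}/(1+\varepsilon)$, whether or not the minimizer is unique. The objective never increases, a compact set of minimizers is uniformly globally asymptotically stable without any growth assumption, and the effect of measurement errors is bounded explicitly.

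## 1 Introduction

### 1.1 Background and Motivation

Accelerated methods for minimizing a convex function $L$ are often studied through the equation $\ddot\xi+\mu(t)\dot\xi+\nabla L(\xi)=0$. Constant friction $\mu$ gives the heavy ball method [2]. The choice $\mu(t)=3/t$ models Nesterov's method [3], [4] and yields the rate $1/t^2$. That rate is tied to the moment at which the clock was started, and convergence need not be uniform in the initial time [5].

Hustig-Schultz and Sanfelice [1] address this with a supervisor that applies a Nesterov flow far from the minimizer and a heavy ball flow near it. They assume that $L$ is convex, has an $M$-Lipschitz gradient, has a unique minimizer $\xi^*$, and grows quadratically with a constant $\alpha$ that enters the switching sets. Their main theorem asserts uniform global asymptotic stability (UGAS), an exponential rate after the switch, and the bound
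$$L(\xi(t))-L^*\le \frac{CM}{(t+2)^2}\left(|\xi(0)-\xi^*|^2+|\dot\xi(0)|^2\right)$$
before it. The constant $C$ depends on the tuning and exceeds $24$. Each of the two guarantees applies only while the corresponding method is in control.

The rate of a flow can be changed by rescaling time. To make constants meaningful, we allow one measurement of $(L,\nabla L)$ per unit of time. In these units, the optimized gradient method (OGM) of Kim and Fessler [6] attains $(1+o(1))M|\xi(0)-\xi^*|^2/t^2$, and Drori [7] proved that this is best possible. The method of [8] improves on this bound when the observed data permit. These guarantees refer to the initial point.

Restarting exploits the progress made since the initial time. Schemes that do not know the growth of $L$ are given in [9], [10], with logarithmic overheads that are reduced in [11]. The bundle-level method of [12] attains the optimal orders under unknown growth and smoothness. The single-loop method of [13] comes close to the optimal convex and strongly convex rates simultaneously. Under quadratic growth, the best explicit rates that we know from the literature have the form $\exp(-\rho\sqrt{\alpha/M}\,t)$, with the following values of $\rho$ as $\alpha/M\to0$.

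| Method | Needs $\alpha$ | Needs a unique minimizer | $\rho$ |
|---|---|---|---|
| Adaptive restart of Alamo et al., as reported in [14] | no | no | $\approx0.35$ |
| Heavy ball scheme [14] | yes | no | $1/\sqrt2\approx0.71$ |
| OGM restarted every $e\sqrt{M/\alpha}$ steps | yes | no | $2/e\approx0.74$ |
| Heavy ball scheme [15] | yes | yes | $2\sqrt2-2\approx0.83$ |
| This paper | no | no | $1/(1+\varepsilon)$ |

The schemes in [14], [15] also cover composite objectives, which we do not consider.

We ask whether one algorithm can have the guarantees of all restart times and all friction values together. Letting $k$ methods take turns slows each of them by a factor $k$, and here $k$ is unbounded. Exact minimization over the span of past gradients validates many guarantees at once [16], but its number of measurements per step is not bounded. We show that a factor $1+\varepsilon$ is enough.

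### 1.2 Contributions

1) *A uniting principle with arbitrarily small loss.* Countably many accelerated methods can share one measurement per step, each progressing at rate at least $1-\delta$ up to a bounded delay (Proposition 4.1).

2) *The optimal constant on every window.* The worst-case constant of OGM holds, up to $1+\varepsilon$, on all windows simultaneously and against all comparison points. We are not aware of an earlier method with this property.

3) *A faster exponential rate without tuning.* The same solution has the exponent in the last row of the table. Its limiting value is $\sqrt2$ times that of [14], which is the factor by which OGM accelerates Nesterov's method.

4) *Stability under weaker assumptions.* UGAS needs neither uniqueness nor quadratic growth. The objective is monotone, and the robustness estimate is global.

Several ingredients are borrowed. The one-step estimate is the Lyapunov analysis of OGM in [17], written for an arbitrary measurement point. Mixing proposals so that a weighted first-order error vanishes is Blackwell's condition [18], which MetaGrad [19] uses to share a gradient among learners. A shared gradient is used in [20] to accelerate in several geometries, up to logarithmic terms. Dyadic launch times come from strongly adaptive online learning [21], and trees of two-way combiners appear in [22]. The new elements are the nonnegative gain (4), which prices first-order errors in units of time, and a supervisor that delivers this gain to every method on every interval.

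The improvement has costs. Unlike the algorithm in [1], ours samples $L$ as well as $\nabla L$, jumps periodically, and stores $O_\varepsilon(\log^2t)$ vectors at time $t$. Its stability concerns the estimate $\xi$, uniformly over the memory. The sampling period supplied by the proof is very large, and we make no claim of practical efficiency.

### 1.3 Notation

The Euclidean norm and inner product on $\mathbb R^n$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The set of minimizers of $L$ is $X^*$, its infimum is $L^*$, and $|u|_{X^*}$ is the distance from $u$ to $X^*$. We write $v_+=\max\{v,0\}$.

## 2 Uniting Optimization Algorithm

### 2.1 Problem Statement

**Assumption 2.1.** The function $L:\mathbb R^n\to\mathbb R$ is convex and $\mathcal C^1$, and $\nabla L$ is Lipschitz with a known constant $M>0$.

We say that $L$ has *quadratic growth* with constant $\alpha>0$ on a set if $X^*\ne\emptyset$ and $L(u)-L^*\ge\alpha|u|_{X^*}^2$ on that set. This is not a standing assumption.

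**Problem.** Using only $M$ and one measurement per unit of time, render $X^*$ UGAS, attain the optimal convex rate on every time window, and converge at an accelerated exponential rate whenever $L$ has quadratic growth.

### 2.2 Modeling

In the framework of [23], our algorithm is the sampled-data hybrid system
$$\mathcal H:\quad\begin{cases}\dot\xi=0,\quad\dot\omega=0,\quad\dot\tau=1,&\tau\in[0,P],\\ (\xi,\omega)^+=\mathcal G(\xi,\omega),\quad\tau^+=0,&\tau=P.\end{cases}$$
Here $\xi\in\mathbb R^n$ is the estimate, $\omega$ is the memory, and $\tau$ is a timer. One evaluation of $\mathcal G$, called a *pass*, uses $P=N+3$ measurements. The design parameters are integers $q$ and $N$, and we set $\delta=1/q$.

Pass $j$ takes $\xi_j$ to $\xi_{j+1}$, for $j\ge0$. When stating rates we take $\tau(0)=0$, write $\xi(t)=\xi_{\lfloor t/P\rfloor}$, and call $0,P,2P,\dots$ the *sampling times*. Another initial timer value only advances all jumps by at most $P$.

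The algorithm works with $L/M$. Accordingly, **we take $M=1$ in the design and in the proofs.** Define
$$S(u)=u-\nabla L(u),\qquad \Lambda(u)=L(u)-\tfrac12|\nabla L(u)|^2 .$$
Smoothness gives $L(S(u))\le\Lambda(u)$. During a pass, the algorithm keeps a *record* $(x,F)$, which always equals $(S(u),\Lambda(u))$ for some measured point $u$.

### 2.3 Design of the Hybrid Algorithm

#### 2.3.1 Design of the Runs

A *run* is one copy of an accelerated method. It has a state $z\in\mathbb R^n$, initialized at a point $c$ called its *anchor*. Before each step it declares weights $A\ge0$, $a>0$ and a price $\kappa>0$, with
$$a^2\le2A+a.\tag{1}$$
Its *proposal* and its *stake* are
$$p=\frac{Ax+az}{A+a},\qquad b=\kappa(A+a).\tag{2}$$
There are two kinds of runs.

- A **Nesterov run** has a fixed price $\kappa$ and an integer step count $T$, initially $0$. It declares $A=T(T+1)/2$ and $a=T+1$.
- A **heavy ball run** has fixed parameters $a>0$ and $\ell\in\mathbb R$. It declares $A=a^2/2$ and $\kappa=1/(a(F-\ell))$. It is deleted as soon as $F\le\ell$.

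If the gradient were always measured at their own proposals, these runs would discretize $\ddot\xi+\frac3t\dot\xi+2\nabla L(\xi)=0$ and $\ddot\xi+\frac2a\dot\xi+2\nabla L(\xi)=0$, respectively.

#### 2.3.2 Design of the Shared Step

Runs occupy *channels* $i=1,2,\dots$, of which finitely many are busy at any time. The supervisor supplies weights $\pi_i\ge0$. A *shared step* measures $L(w)$ and $g=\nabla L(w)$ at the single point
$$w=\frac{\sum_i\pi_ib_ip_i}{\sum_i\pi_ib_i}.\tag{3}$$
The sums are over busy channels, and $w=x$ if the denominator vanishes. The *gain* of run $i$ is
$$\gamma_i=\big(1+b_i\langle g,p_i-w\rangle\big)_+.\tag{4}$$

Each run with positive gain *advances*: it replaces $z$ by $z-ag$ and, if it is a Nesterov run, increments $T$. The other runs stay unchanged. If $\Lambda(w)<F$, the record becomes $(S(w),\Lambda(w))$. Finally, the supervisor is updated.

For every vector $g$, (3) and (4) imply
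$$\sum_i\pi_i(\gamma_i-1)\ge\Big\langle g,\sum_i\pi_ib_i(p_i-w)\Big\rangle=0.\tag{5}$$
The supervisor must turn this weighted guarantee into a guarantee for each run.

#### 2.3.3 Design of the Supervisor

The channels are the leaves of the binary tree of the Elias gamma code. If $2^l\le i<2^{l+1}$, the path from the root to $i$ consists of $l$ right turns, one left turn, and $l$ turns spelling $i-2^l$ in binary. For each depth $d\ge0$, set
$$\delta_d=\delta\,2^{-d-2},\qquad C_d=\prod_{d'<d}\delta_{d'}^{-1},\qquad\lambda_d=C_d/\delta_d^3 .$$

An internal node at depth $d$ has a state $\theta\in[0,1]$. It gives weight $\phi$ to its left child and weight $1-\phi$ to its right child, where
$$\phi=\begin{cases}0,&\theta<\delta_d,\\ \theta,&\delta_d\le\theta\le1-\delta_d,\\ 1,&\theta>1-\delta_d.\end{cases}$$
The number $\pi_i$ is the product of the weights on the path to $i$.

Call a node *live* if its subtree contains a busy channel. Once the gains are known, the supervisor makes two sweeps.

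*Upward sweep.* A busy leaf has value $\bar\gamma=\gamma_i$. A node that is not live has value $1$. A live internal node has value $\bar\gamma=\phi\bar\gamma_{\rm L}+(1-\phi)\bar\gamma_{\rm R}$, where the subscripts denote its children.

*Downward sweep.* The root receives the *credit* $\chi=1$. A live internal node with credit $\chi>0$ gives the credit $\chi\bar\gamma_{\rm child}/\bar\gamma$ to each child of positive weight. All other credits are zero. Each live internal node then updates its state to
$$\theta'=\theta+(\chi_{\rm R}-\chi_{\rm L})/\lambda_d.\tag{6}$$
Thus weight moves toward the child that has received less credit.

#### 2.3.4 Design of the Launch Schedule

The memory $\omega$ consists of finitely many runs, the node states (all but finitely many equal to $1/2$), a counter $\sigma\in\{1,2,\dots\}$, and a stored point $\xi^\circ$ that never changes. For each *level* $h\ge0$, define
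$$N_h=2^hN,\qquad K_h=2q^2N_h,\qquad\Sigma_h=\{(1+\delta^2)^k:k\in\mathbb Z\}\cap[K_h^{-4},K_h^4].$$
For each $\beta\in\Sigma_h$, a *batch* of level $h$ contains:

- for each $c\in\{\xi,\xi^\circ\}$ with $\nabla L(c)\ne0$, a Nesterov run with anchor $c$ and price $\kappa=1/(\beta|\nabla L(c)|^2)$;
- for each $a\in\{qN_h,(q+1)N_h,\dots,2qN_h\}$, a heavy ball run with anchor $\xi$ and $\ell=L(\xi)-\beta|\nabla L(\xi)|^2$.

Level $h$ owns $2q^2$ blocks of $(q+3)|\Sigma_h|$ channels. Channels are numbered consecutively by increasing level. A new batch overwrites block number $\sigma/2^h$ modulo $2q^2$.

**Algorithm 1 (one pass).**

1. Measure at $\xi$ and at $\xi^\circ$. Set $(x,F)=(S(\xi),\Lambda(\xi))$.
2. Launch a batch of each level $h$ for which $2^h$ divides $\sigma$. Then increment $\sigma$.
3. Perform $N$ shared steps.
4. Measure at $x$. If $L(x)\le\Lambda(\xi)$, replace $\xi$ by $x$. Otherwise replace $\xi$ by $S(\xi)$.

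A batch of level $h$ is therefore overwritten after exactly $K_h$ shared steps. The *standard initialization* has no runs, $\sigma=1$, all node states equal to $1/2$, and $\xi^\circ=\xi(0)$.

### 2.4 Design of the Parameters $q$ and $N$

Given $\varepsilon\in(0,1)$, take $q=\lceil20/\varepsilon\rceil$. The delay of channel $i$ will be bounded by
$$B_i=(4qi^2)^{2\log_2i+3}.$$

**Lemma 2.2 (Choice of $N$).** *There is an integer $N\ge3q$, with $\log N=O(\log^2q)$, such that*
$$B_i+1\le\delta N_h\quad\text{for every }h\ge0\text{ and every channel }i\text{ of level }h.\tag{7}$$

The proof is in Appendix A. We fix such an $N$, and note that $P/N\le1+\delta$.

### 2.5 Existence of Solutions to $\mathcal H$

**Proposition 2.3 (Existence of solutions).** *Algorithm 1 is well defined from every state, even with erroneous measurements. Hence every maximal solution to $\mathcal H$ is complete. In each shared step, every live node at depth $d$ satisfies $0\le\chi\le\min\{\bar\gamma,C_d\}$, and every live internal node satisfies*
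$$\phi\chi_{\rm L}+(1-\phi)\chi_{\rm R}=\chi,\qquad0\le\chi_{\rm L},\chi_{\rm R}\le\chi/\delta_d,\qquad\theta'\in[0,1].\tag{8}$$

The proof is in Appendix B.

### 2.6 Main Result

Let $\mathcal A=\{(\xi,\omega,\tau):\xi\in X^*\}$, with the distance to $\mathcal A$ measured by $|\xi|_{X^*}$. The set $\mathcal A$ is *UGAS* if two properties hold uniformly over the initial memory and timer. First, $|\xi|_{X^*}$ is bounded along solutions by a class-$\mathcal K_\infty$ function of its initial value. Second, it tends to zero uniformly over bounded initial values.

**Theorem 2.4 (UGAS and rates on every window).** *Let $\varepsilon\in(0,1)$, choose $q$ and $N$ as in Section 2.4, and let $L$ satisfy Assumption 2.1. The following hold for $\mathcal H$ from every initial memory.*

*1) The function $t\mapsto L(\xi(t))$ is nonincreasing. If $X^*$ is nonempty and compact, or if $L$ has quadratic growth on $\mathbb R^n$, then $\mathcal A$ is UGAS.*

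*2) For all sampling times $s<t$ there is a sampling time $r\in[s,s+\varepsilon(t-s)]$, independent of $L$, such that*
$$L(\xi(t))-L(y)\le(1+\varepsilon)\frac{M|\xi(r)-y|^2}{(t-s)^2}\qquad\forall y\in\mathbb R^n.\tag{9}$$
*If $\xi^\circ=\xi(0)$, then (9) also holds with $s=r=0$.*

*3) Let $s\ge0$, and suppose that $L$ has quadratic growth with constant $\alpha$ on $\{u:L(u)\le L(\xi(s))\}$. With $\vartheta=\max\{\sqrt{M/\alpha},\,qN\}$,*
$$L(\xi(t))-L^*\le\exp\left(1-\frac{t-s}{(1+\varepsilon)\vartheta}\right)\big(L(\xi(s))-L^*\big)\qquad\forall t\ge s.\tag{10}$$

*4) Suppose instead that the measurements of $L$ and $\nabla L$ have arbitrary errors of size at most $\eta_0$ and $\eta_1$. Then*
$$L(\xi_{j+1})\le L(\xi_j)-\frac{|\nabla L(\xi_j)|^2}{4M}+2\eta_0+\frac{\eta_1^2}{2M}.\tag{11}$$
*If $L$ also has quadratic growth with constant $\alpha$ on $\mathbb R^n$, then*
$$L(\xi_j)-L^*\le\Big(1-\frac{\alpha}{4M}\Big)^j\big(L(\xi_0)-L^*\big)+\frac{8M\eta_0+2\eta_1^2}{\alpha}.\tag{12}$$

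The proof is in Section 4.

## 3 Examples

**Example 3.1 (The constant in (9) is optimal).** Drori [7] proves the following. For every deterministic method making $t$ measurements in dimension $n\ge t+2$, and every $R>0$, there is a function satisfying Assumption 2.1, with a minimizer within distance $R$ of the initial point, on which the output has error at least $MR^2/(2\theta_t^2)$. Here $\theta_t$ is the final coefficient of OGM, and $2\theta_t^2/t^2\to1$.

Under the standard initialization, $\xi(t)$ is computed from $t$ measurements. Hence $1+\varepsilon$ cannot be replaced by a dimension-free constant below $1$, for this or any other deterministic algorithm, even when $s=r=0$.

**Example 3.2 (Flat minima).** Suppose that $L(u)-L^*\ge\alpha|u|_{X^*}^\nu$ with $\nu>2$, a condition weaker near $X^*$ than the growth required in [1]. If the error is at most $v$ at a sampling time, then $|\xi|_{X^*}\le(v/\alpha)^{1/\nu}$ from then on. By (9), the error is at most $v/4$ after a further time
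$$P+2\sqrt{(1+\varepsilon)M}\,\alpha^{-1/\nu}v^{1/\nu-1/2}.$$
Summing over successive reductions gives $L(\xi(t))-L^*=O(t^{-2\nu/(\nu-2)})$. This known order [9], [12] thus follows from item 2, without knowledge of $\alpha$ or $\nu$.

## 4 Proof of Theorem 2.4

Section 4.1 shows that every run collects gain at almost unit rate. Sections 4.2–4.4 convert gain into decrease of the objective. Sections 4.5 and 4.6 combine these facts. Measurements are exact except in the proof of item 4.

### 4.1 Properties of the Supervisor

**Proposition 4.1 (Every run is served).** *Over any $K$ consecutive shared steps during which channel $i$ is busy,*
$$\sum\gamma_i\ge(1-\delta)K-B_i .$$

*Proof.* Consider an ancestor of $i$ at depth $d$. It is live at each of these steps. Put $\Delta=\chi_{\rm R}-\chi_{\rm L}$. By (8), $\chi_{\rm R}=\chi+\phi\Delta$.

If $\phi\ne\theta$, then $\phi\in\{0,1\}$, so $|\Delta|=\chi$ and $|\phi-\theta|\le\delta_d$. In all cases, therefore,
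$$\phi\Delta\ge\theta\Delta-\delta_d\chi .$$
By (6), (8) and $\chi\le C_d$,
$$\frac{\lambda_d}2(\theta'^2-\theta^2)=\theta\Delta+\frac{\Delta^2}{2\lambda_d}\le\theta\Delta+\frac{\chi C_d}{2\lambda_d\delta_d^2}=\theta\Delta+\frac{\delta_d\chi}2 .$$
Consequently,
$$\chi_{\rm R}\ge(1-2\delta_d)\chi+\frac{\lambda_d}2(\theta'^2-\theta^2).$$
Summing over the $K$ steps and using $\theta\in[0,1]$ gives
$$\sum\chi_{\rm R}\ge(1-2\delta_d)\sum\chi-\lambda_d/2 .$$
The construction is symmetric under exchanging the children and replacing $\theta$ by $1-\theta$. Hence the same bound holds for $\sum\chi_{\rm L}$.

Let $l=\lfloor\log_2i\rfloor$, and apply these bounds along the path to $i$, at depths $0,\dots,2l$. The root receives total credit $K$, and the credit of the leaf never exceeds $\gamma_i$. Thus
$$\sum\gamma_i\ge K\prod_{d=0}^{2l}(1-2\delta_d)-\frac12\sum_{d=0}^{2l}\lambda_d .$$
The product is at least $1-\sum_d2\delta_d\ge1-\delta$. Since $\lambda_{d+1}\ge2\lambda_d$, the subtracted term is at most $\lambda_{2l}\le\delta_{2l}^{-(2l+3)}\le B_i$. ∎

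### 4.2 Properties of the Shared Step

Throughout pass $j$ we have $L(x)\le F\le\Lambda(\xi_j)$, so the test in line 4 of Algorithm 1 succeeds. Every value taken by $F$ in that pass therefore satisfies
$$L(\xi_{j+1})\le F\le\Lambda(\xi_j)\le L(\xi_j).\tag{13}$$
In particular, $F$ is nonincreasing both within and across passes. Primes will denote values just after a shared step.

**Lemma 4.2 (One step).** *If a run advances with gain $\gamma$, then for every $y$,*
$$A(F'-F)+a(F'-L(y))+\tfrac12|z'-y|^2-\tfrac12|z-y|^2\le\frac{1-\gamma}{\kappa}.\tag{14}$$

*Proof.* Write $(x,F)=(S(u),\Lambda(u))$. A convex function with $1$-Lipschitz gradient satisfies [3, Theorem 2.1.5]
$$L(u)\ge L(w)+\langle g,u-w\rangle+\tfrac12|\nabla L(u)-g|^2 .$$
Expanding the square gives $\Lambda(w)-F\le\langle g,w-x\rangle-|g|^2$. Using $F'\le\Lambda(w)$, convexity, and $z'=z-ag$, we obtain
$$\begin{aligned}F'-F&\le\langle g,w-x\rangle-|g|^2,\\ F'-L(y)&\le\langle g,w-y\rangle-\tfrac12|g|^2,\\ \tfrac12|z'-y|^2-\tfrac12|z-y|^2&=a\langle g,y-z\rangle+\tfrac{a^2}2|g|^2 .\end{aligned}$$
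Add these with weights $A$, $a$ and $1$. The coefficient of $|g|^2$ is nonpositive by (1). The remaining term is $(A+a)\langle g,w-p\rangle$. Since $\gamma>0$, it equals $(1-\gamma)/\kappa$ by (2) and (4). ∎

### 4.3 Properties of the Heavy Ball Runs

When $X^*\neq\emptyset$, write $E_j=L(\xi_j)-L^*$.

**Proposition 4.3 (Summed error).** *Suppose $X^*\ne\emptyset$. Consider a heavy ball run of level $h$, launched in pass $j$, with $\ell\ge L^*$. Let $F_0,F_1,\dots$ be the record values just before the successive shared steps following its launch. Then*
$$(1-\delta)\sum_{k<K_h}(F_k-\ell)_+\le\Big(\frac a2+\delta N_h\Big)E_j+\frac{|\xi_j|_{X^*}^2}{2a}.$$

*Proof.* Let $y$ be the minimizer closest to $\xi_j$. Substitute $A=a^2/2$ and $1/\kappa=a(F-\ell)$ in (14), and use $L(y)\le\ell$. This gives
$$\gamma\,a(F-\ell)\le\Big(\frac{a^2}2+a\Big)(F-F')+\tfrac12|z-y|^2-\tfrac12|z'-y|^2 .$$
The inequality also holds when $\gamma=0$, since then $z'=z$ and $F'\le F$.

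The run is present exactly at the steps $k<K_h$ with $F_k>\ell$. These form an initial segment $0\le k<K$, and we may assume $K\geq1$. Put $v_k=F_k-\ell$ for $k<K$ and $v_K=0$, and let $\gamma^{(k)}$ be the gain at step $k$. The total decrease of $F$ is at most $E_j$, so summation yields
$$\sum_{k<K}\gamma^{(k)}v_k\le\Big(\frac a2+1\Big)E_j+\frac{|\xi_j|_{X^*}^2}{2a}.$$
The $v_k$ are nonincreasing and $v_0\le E_j$. If $i$ is the channel of the run, summation by parts and Proposition 4.1 give
$$\sum_{k<K}\gamma^{(k)}v_k=\sum_{k<K}(v_k-v_{k+1})\sum_{k'\le k}\gamma^{(k')}\ge(1-\delta)\sum_{k<K}v_k-B_iE_j .$$
Combining the last two displays with (7) proves the claim. ∎

### 4.4 Properties of the Nesterov Runs

**Proposition 4.4 (Rate of a batch).** *Consider a batch of level $h$, and let $c$ be one of the two points $\xi,\xi^\circ$ at its launch. Suppose that $F\le\Lambda(c)$ at that time. Let $K\le K_h$ and $1\le\Gamma\le(1-\delta)K-\delta N_h$. After $K$ shared steps,*
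$$F-L(y)\le(1+\delta^2)\frac{|c-y|^2}{\Gamma^2}\qquad\forall y\in\mathbb R^n .$$

*Proof.* Fix $y$, and put $\varrho=|c-y|$ and $G=|\nabla L(c)|$. Convexity and $F\le\Lambda(c)$ give $F-L(y)\le G\varrho-G^2/2$. This proves the claim if $\varrho\le G/2$ or $\varrho\ge\Gamma^2G$.

In the remaining case, $G>0$ and
$$\frac{\varrho^2}{\Gamma G^2}\in\Big[\frac1{4\Gamma},\Gamma^3\Big]\subset[K_h^{-3},K_h^3].$$
By the definition of $\Sigma_h$, the batch contains a Nesterov run with anchor $c$ whose price satisfies
$$\varrho^2\le R^2:=\Gamma/\kappa\le(1+\delta^2)\varrho^2 .$$
For this run, consider
$$V=\frac{T(T+1)}2\,(F-L(y))+\frac12|z-y|^2,$$
which initially equals $\varrho^2/2$. When the run advances, the increment of $V$ is the left side of (14). At all other times $V$ cannot increase, because $F$ cannot.

By Proposition 4.1 and (7), the total gain of the run over the $K$ steps is at least $\Gamma$. In particular $T\ge1$. All of the gain is collected at the $T$ advancing steps, so
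$$V\le\frac{\varrho^2}2+\frac{T-\Gamma}\kappa\le R^2\Big(\frac T\Gamma-\frac12\Big)\le\frac{R^2T^2}{2\Gamma^2}.$$
The last inequality is $(T/\Gamma-1)^2\ge0$. Dividing by $T(T+1)/2$ gives $F-L(y)\le R^2/\Gamma^2$. ∎

The conclusion does not depend on $T$. A run may skip most of the measurements, provided that it collects enough gain from the others.

### 4.5 Uniform Global Asymptotic Stability and Robustness

*Proof of item 1.* Monotonicity follows from (13). Define
$$D(v)=\sup\{|u|_{X^*}:L(u)-L^*\le v\}.$$
Under either hypothesis, $D$ is finite and nondecreasing, and $D(v)\to0$ as $v\to0$. For compact $X^*$, this follows from compactness of the sublevel sets of the convex function $L$. Under quadratic growth, it follows from $D(v)\le\sqrt{v/\alpha}$.

Smoothness gives $E_0\le|\xi_0|_{X^*}^2/2$, so
$$|\xi_j|_{X^*}\le D_0:=D\big(|\xi_0|_{X^*}^2/2\big)\qquad\forall j.$$
The right side is bounded by a class-$\mathcal K_\infty$ function of $|\xi_0|_{X^*}$. This proves uniform global stability.

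For attractivity, assume $D_0>0$. Convexity gives $E_j\le D_0|\nabla L(\xi_j)|$, and (13) then gives $E_{j+1}\le E_j-E_j^2/(2D_0^2)$. While the errors are positive, $1/E_j$ therefore increases by at least $1/(2D_0^2)$ per pass. Hence $|\xi_j|_{X^*}\le D(2D_0^2/j)$ for $j\ge1$, whatever the initial memory. ∎

*Proof of item 4.* Let $g=\nabla L(\xi_j)$, and let $\tilde g$ be its measurement. If the test in line 4 succeeds, then
$$L(\xi_{j+1})\le L(\xi_j)+2\eta_0-\tfrac12|\tilde g|^2\le L(\xi_j)+2\eta_0-\tfrac14|g|^2+\tfrac12\eta_1^2 .$$
Otherwise $\xi_{j+1}=\xi_j-\tilde g$, and smoothness gives
$$L(\xi_{j+1})\le L(\xi_j)-\tfrac12|g|^2+\tfrac12|\tilde g-g|^2 .$$
This proves (11).

Under quadratic growth, $E_j\le|g|\sqrt{E_j/\alpha}$, so $|g|^2\ge\alpha E_j$. Also $\alpha\le1/2$ unless $L$ is constant, in which case there is nothing to prove. Iterating (11) gives (12). ∎

### 4.6 Convergence Rate of $\mathcal H$

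*Proof of item 2.* Write $s=jP$ and $t=(j+m)P$. Let $h\ge0$ be the largest integer with $2^h\le\max\{1,\delta m\}$. Then
$$N_h\le mN\le K_h,\qquad2^h-1\le\delta m .$$
A batch of level $h$ is launched in some pass $j'\in[j,j+2^h-1]$, determined by the counter. Set $r=j'P$, so that $s\le r\le s+\delta(t-s)$.

From this launch to the end of pass $j+m-1$ there are $K=(j+m-j')N$ shared steps, and $(1-\delta)mN\le K\le K_h$. Therefore
$$(1-\delta)K-\delta N_h\ge\Gamma:=(1-3\delta)mN\ge1 .$$
Proposition 4.4 with $c=\xi_{j'}$, together with (13) and $P\le(1+\delta)N$, gives
$$L(\xi(t))-L(y)\le\frac{(1+\delta^2)(1+\delta)^2}{(1-3\delta)^2}\,\frac{|\xi(r)-y|^2}{(t-s)^2}.$$
Since $\delta\le1/20$, the first factor is at most $1+12\delta\le1+\varepsilon$.

If $\xi^\circ=\xi_0$, then $F\le\Lambda(\xi^\circ)$ at all times. The same argument with $j=0$ and $c=\xi^\circ$ proves the last assertion. ∎

*Proof of item 3.* Let $j_0=\lfloor s/P\rfloor$. By monotonicity, $|\xi_j|_{X^*}^2\le\vartheta^2E_j$ for all $j\ge j_0$. Choose $h\geq0$ with $qN_h\le\vartheta<2qN_h$, and let $a=\lceil\vartheta/N_h\rceil N_h$. This value of $a$ occurs at level $h$, and
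$$N_h\le\delta\vartheta,\qquad\vartheta\le a\le(1+\delta)\vartheta,\qquad q\vartheta<K_h\le2q\vartheta .$$

*Step 1: one batch.* Suppose that level $h$ launches in pass $j\ge j_0$, and that $E_j>0$. Put $G=|\nabla L(\xi_j)|$. We have $\Lambda(\xi_j)\ge L^*$ and $E_j\le G|\xi_j|_{X^*}$. Hence
$$\tfrac12\le E_j/G^2\le\vartheta^2\le K_h^2 .$$
There is thus a $\beta\in\Sigma_h$ with $E_j/(1+\delta^2)\le\beta G^2\le E_j$. The corresponding heavy ball run has $0\le\ell-L^*\le\delta^2E_j$.

For this run, the right side in Proposition 4.3 is at most
$$\Big(\frac{1+\delta}2+\delta^2+\frac12\Big)\vartheta E_j\le(1+\delta)\vartheta E_j.$$
Let $J=K_h/N$. Using (13), we obtain
$$N\sum_{l=1}^{J}E_{j+l}\le\sum_{k<K_h}(F_k-L^*)\le\Big(\frac{1+\delta}{1-\delta}\,\vartheta+\delta^2K_h\Big)E_j\le(1+5\delta)\vartheta E_j .\tag{15}$$
This bound also holds when $E_j=0$.

*Step 2: the whole future.* Since the errors are nonincreasing and $NJ>q\vartheta$, (15) implies $E_{j+J}\le2\delta E_j$. Level $h$ also launches in passes $j+J,j+2J,\dots$. Summing (15) over these passes gives
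$$N\sum_{l\ge1}E_{j+l}\le\frac{1+5\delta}{1-2\delta}\,\vartheta E_j\le(1+8\delta)\vartheta E_j .$$
For an arbitrary $j\ge j_0$, the next launch is at most $2^h-1$ passes away. The terms up to and including that launch contribute at most $N_hE_j\le\delta\vartheta E_j$. Consequently,
$$P\sum_{l\ge0}E_{j+l}\le(1+\delta)(1+9\delta)\vartheta E_j\le\Theta E_j,\qquad\Theta:=(1+\varepsilon)\vartheta .\tag{16}$$

*Step 3: exponential decay.* We finish with the classical integral argument of Haraux and Komornik [24, Chapter 8]. Put $E(t)=L(\xi(t))-L^*$ and $U(t)=\int_t^\infty E$. By (16), $U\le\Theta E$ on $[s,\infty)$, and $\dot U=-E$ almost everywhere. Hence
$$U(t)\le\Theta E(s)e^{-(t-s)/\Theta}.$$
For $t\ge s+\Theta$, monotonicity gives $\Theta E(t)\le U(t-\Theta)$, which yields (10). For $s\le t<s+\Theta$, (10) follows from $E(t)\le E(s)$. ∎

## 5 Extensions

*Bounded memory.* Suppose that only the levels $h\le H$ are kept and the counter is stored modulo $2q^22^H$. The state is then finite dimensional. The proofs of items 1 and 4 use no level, and each rate estimate uses a single level. Thus items 1 and 4 are unchanged, item 2 holds for $t-s<2q2^HP$, and item 3 holds for $\vartheta<2q2^HN$. In particular, any known positive lower bound on $\alpha$ gives a finite-dimensional algorithm with the rate (10) for the true $\alpha$.

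*Gradient measurements only.* Adding a constant to $L$ does not change the iterates, so only differences of measured values matter. If the gradient can be measured continuously, as in [1], these differences can be obtained by integrating it along the segments that join consecutive measurement points.

*Other methods.* Proposition 4.1 uses only (5) and the nonnegativity of the gains, and Lemma 4.2 applies to any weights satisfying (1). Both remain valid for other kinds of runs, including those that choose their weights and prices from past data.

## 6 Conclusion

Sharing measurements lets a single algorithm keep the guarantees of many Nesterov and heavy ball methods at once. The resulting hybrid system has the optimal convex constant on every window, up to $1+\varepsilon$, and an accelerated exponential rate under unknown quadratic growth. It also renders any compact set of minimizers UGAS. We have not shown that one can always take $r=s$ in (9), and we do not claim that the exponent in (10) is optimal. Reducing the sampling period to a practical size also remains open.

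## Appendix A. Proof of Lemma 2.2

Assume $N\ge3q$. Then $K_h\le N_h^3$, $|\Sigma_h|=O(q^2\log N_h)$, and $h+1\le\log_2N_h$. Every channel of level at most $h$ therefore has index
$$i\le(h+1)\,2q^2(q+3)|\Sigma_h|=O(q^5\log^2N_h).$$
It follows that, for an absolute constant $C$,
$$\log\big(q(B_i+1)\big)\le C(\log q+\log\log N_h)^2 .$$
There is an absolute constant $C'$ such that $C(\log q+\log v)^2\le v$ whenever $v\ge C'\log^2q$. Thus (7) holds for every $N\ge3q$ with $\log N\ge C'\log^2q$. ∎

The same count gives the memory bound in Section 1.2, since only levels with $2^h\le\sigma$ have been launched.

## Appendix B. Proof of Proposition 2.3

Each pass launches finitely many runs, and all declared prices are positive. Hence (2)–(4) are well defined, and finitely many nodes are live.

The upward sweep gives the root the value $1+\sum_i\pi_i(\gamma_i-1)$. This is at least $1$ by (5), whatever vector was measured. So $\chi\le\min\{\bar\gamma,C_0\}$ at the root.

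Suppose that $0\le\chi\le\min\{\bar\gamma,C_d\}$ at a live internal node. If $\chi>0$, then $\bar\gamma>0$, so the credits of its children are well defined. They do not exceed the values of the children, and their weighted average is $\chi$. The same is true if $\chi=0$. Each positive weight is at least $\delta_d$, so both credits are at most $\chi/\delta_d\le C_{d+1}$. The bounds on the credits follow by induction on the depth.

Finally, $|\theta'-\theta|\le C_d/(\delta_d\lambda_d)=\delta_d^2$. If $\theta<\delta_d$, then $\chi_{\rm L}=0$ and $\theta$ does not decrease. If $\theta>1-\delta_d$, then $\chi_{\rm R}=0$ and $\theta$ does not increase. Thus $\theta'\in[0,1]$.

The map $\mathcal G$ therefore sends the state space into itself. Each jump is followed by $P$ units of flow, so maximal solutions are complete. ∎
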